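# Network Cuts and the Value of Substitution in the Robust Multi-product Newsvendor Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much worst-case profit a retailer gains from stock-out substitution when at most $k$ of its $n$ demands deviate. We show that the answer is governed by global cuts of the substitution network. Consider homogeneous products: a common critical ratio $\rho$, a common demand risk, and normalized substitution rates into and out of each product that total at most $\gamma\le 1$. If $\rho n$ is an integer, the gain peaks at $k=\rho n$. There it is within a factor $1+5\gamma$ of the smallest expected cut of a random $k$-set with uniform marginals, which for $\rho=1/2$ is half the minimum bisection. For heterogeneous products with positive margins, we give an exact cut formula for the marginal value of weak substitution. If no product is worth stocking out for the sake of its substitutes, we also give two-sided cut bounds. Under this condition and with equal critical ratios, the known conservative approximation returns exactly the no-substitution profit. For homogeneous products at $k=\rho n$, so do affine decision rules on sparse networks, whereas a polynomial-time algorithm certifies an $\Omega(1/\log n)$ share of the gain on every network.

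**Keywords:** Newsvendor model, demand substitution, budget of uncertainty, minimum bisection, conservative approximation

---

## 1. Introduction

This paper concerns the value of substitution in the Robust Multi-product Newsvendor Model with Substitution (R-MNMS) of Zhang, Xie and Sarin [18]. A retailer orders $n$ products, and then the demands of at most $k$ of them fall below their nominal values. Part of the unmet demand for each product moves to other products. For instance, a customer who cannot get a phone in black may take it in grey. The authors of [18] solved the model in closed form without substitution and proposed a conservative approximation for the general case. We ask how much substitution adds to their closed-form profit, and how much of this gain the approximation captures.

At first sight, there is little to gain. If margins are equal and some customers always walk away, substitution adds nothing when $k=0$ or $k=n$ [18, Section 4.3]. For intermediate budgets, however, it provides a hedge. By understocking, the retailer makes the products whose demand holds up send customers to those whose demand falls. The hedge fails when the falling products are cut off from the rest, and the adversary chooses which products fall. The gain should therefore depend on how cheaply the substitution network can be cut into parts of prescribed sizes. We prove that it does, although the retailer's problem is nonconcave.

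### 1.1. Relevant Literature

Three lines of work are relevant: (1) inventory with substitution, (2) approximations of robust problems, and (3) worst-case flexibility design.

For known demand distributions, [15] studied the effect of substitution on profit, and [11] showed that the profit need not be concave. For robust models, [9] treated two products with known moments. The closest work is [18], which uses the uncertainty set of [4]. It gave closed forms for three special cases and proved its approximation exact when there is no substitution or $k=n$. In other cases it assessed the approximation numerically.

For sums of piecewise linear functions, [2] related linear relaxations of the adversary's problem to the affine decision rules of [3] and gave conditions for exactness. For a class of two-stage covering problems, [7] proved that affine rules attain the best possible order of approximation under budgeted uncertainty. That guarantee concerns total cost. In contrast, we measure the gain over a benchmark, and we find that these methods can miss all of it.

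Graph expansion is known to control the worst-case performance of flexible production systems [6], and [16] expressed such performance through bottleneck indices. There, capacities are given and the firm routes demand. Here the customers move on their own, and the retailer creates the flow by choosing to understock. To our knowledge, cut bounds for this setting are new.

We borrow two tools: the threshold coupling behind the Lovász extension [10], and Räcke's approximation of cuts by trees [13].

### 1.2. Summary of Main Contributions

Assumption 1 below says that no product is worth stocking out for the sake of its substitutes. Our contributions are as follows.

(i) Under Assumption 1 and equal critical ratios, the conservative approximation has exactly the no-substitution value. Its error is thus the entire value of substitution (Theorem 1).

(ii) Under Assumption 1, we bound the value of substitution from both sides by a balanced cut (Theorem 2). For homogeneous products with $\rho n$ an integer, the value peaks at $k=\rho n$, where the bounds are within a factor $1+5\gamma$ (Theorem 3).

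(iii) For all data with positive margins, we determine the marginal value of weak substitution exactly (Theorem 4). For large budgets, we obtain a constant-factor formula under Assumption 1 and a bound on incoming substitution (Theorem 5).

(iv) For homogeneous products at $k=\rho n$, affine rules capture none of the value on sparse networks (Proposition 1). A polynomial-time algorithm certifies an $\Omega(1/\log n)$ share on every network (Theorem 6).

Section 2 sets up the model, and Section 3 proves the general bounds. Section 4 treats three special cases. Section 5 discusses algorithms, Section 6 gives examples, and Section 7 concludes. Longer proofs are in Appendix A.

*Notation:* We write $[n]=\{1,\dots,n\}$, $(t)_+=\max\{t,0\}$ and $x(A)=\sum_{i\in A}x_i$. The *marginals* of a random set $R$ are the numbers $\mathbb P(i\in R)$. Two standard facts are used freely. First, for an integer $k$, every $\boldsymbol x\in[0,1]^n$ with $x(A)\le k$ is the marginal vector of a random set with at most $k$ elements in $A$. Second, a random set can be enlarged to have any larger marginals.

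## 2. Model Formulation

In this section, we recall R-MNMS in the form (11) of [18] and define the value of substitution.

Product $i$ has margin $P_i$ (price minus cost) and overage loss $S_i$ (price minus salvage value), with $0<P_i\le S_i$. Its critical ratio is $\rho_i=P_i/S_i$. Its nominal demand $D_i$ can fall by $l_i\in[0,D_i]$. A fraction $\alpha_{ji}\in[0,1]$ of the unmet demand for $j$ moves to $i$, with $\alpha_{ii}=0$. These are the worst-case rates $\underline\alpha_{ji}$ of [18].

A *scenario* is the set $Z$ of products whose demand falls. For an order $\boldsymbol Q\ge\boldsymbol 0$, the demand, unmet demand and overage cost of product $i$ are

$$d_i(Z)=D_i-l_i\mathbb 1_{i\in Z},\qquad u_i(Z)=(d_i(Z)-Q_i)_+,$$

$$O_i(Z)=S_i\Big(Q_i-d_i(Z)-\sum_j\alpha_{ji}u_j(Z)\Big)_+ .$$

For a budget $k\in[n]$, R-MNMS is

$$v^*=\max_{\boldsymbol Q\ge\boldsymbol 0}f(\boldsymbol Q),\qquad f(\boldsymbol Q)=\min_{|Z|\le k}\Big\{\Pi(\boldsymbol Q,Z):=\sum_iP_iQ_i-\sum_iO_i(Z)\Big\}.\tag{1}$$

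We call $L_i=S_il_i$ the *risk* of product $i$ and label the products so that $L_1\ge\dots\ge L_n\ge L_{n+1}:=0$. Let $B=\sum_iP_i(D_i-l_i)$. In terms of $q_i=S_i(Q_i-D_i+l_i)$, the profit is

$$\Pi(\boldsymbol Q,Z)=B+\sum_i\rho_iq_i-\sum_i\Big(q_i-L_i\mathbb 1_{i\notin Z}-S_i\sum_j\alpha_{ji}u_j(Z)\Big)_+.\tag{2}$$

### 2.1. The Benchmark without Substitution

Let $m\le n$ be the largest index with $\rho_1+\dots+\rho_m\le k$, and put

$$T=[m],\qquad r=k-\rho(T),\qquad\Lambda=L_{m+1}.$$

If $m<n$, then $r<\rho_{m+1}\le1$. By [18, Theorem 3], when $\boldsymbol\alpha=\boldsymbol0$ the order $\boldsymbol Q^0$ given by $q^0_i=\min\{L_i,\Lambda\}$ is optimal, and its worst-case profit is

$$v^0=B+\sum_{i\notin T}\rho_iL_i-r\Lambda.\tag{3}$$

The *value of substitution* is $V=v^*-v^0$. It is nonnegative because $\Pi$ is nondecreasing in $\boldsymbol\alpha$.

### 2.2. The Substitution Network

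The *substitution network* has an arc from $j$ to $i$ of weight $w_{ji}=S_i\alpha_{ji}l_j$. Most of our upper bounds use the following assumption.

**Assumption 1.** *For every $j\in[n]$, $P_j\ge\sum_i\alpha_{ji}P_i$.*

This is the $n$-product form of the condition in Case 3 of [18, Theorem 2]. It holds, for example, if margins are equal and $\sum_i\alpha_{ji}\le1$.

## 3. Model Properties

In this section, we bound the profit against a randomized adversary. We then apply the bound to the conservative approximation and to R-MNMS itself.

### 3.1. An Upper Bound on the Profit

**Lemma 1.** *Let $X$ and $Z$ be jointly distributed random sets, where $X$ has marginals $\boldsymbol\rho$. Put $Y_j=\sum_{i\in X}S_i\alpha_{ji}-S_j\mathbb 1_{j\in X}$. For every order $\boldsymbol Q$,*

$$\mathbb E\,\Pi(\boldsymbol Q,Z)\le B+\mathbb E\,L(X\setminus Z)+\sum_j\mathbb E[u_j(Z)Y_j].\tag{4}$$

*Under Assumption 1, the last sum is at most $\sum_jl_j\big(\mathbb E[Y_j\mathbb 1_{j\notin Z}]\big)_+$.*

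*Proof.* For $s\ge0$ we have $(a-s)_+\ge a_+-s$. Also $(Q_i-d_i)_+=Q_i-d_i+u_i$. Hence

$$O_i(Z)\ge\mathbb 1_{i\in X}\,S_i\Big(Q_i-d_i(Z)+u_i(Z)-\sum_j\alpha_{ji}u_j(Z)\Big).$$

Sum over $i$ and take expectations. The terms in $Q_i$ cancel against $\sum_iP_iQ_i$, and $\mathbb E\sum_{i\in X}S_id_i(Z)=B+\mathbb E\,L(X\setminus Z)$. This gives (4).

For the second claim, write $u_j(Z)=u_j^-+\beta_j\mathbb 1_{j\notin Z}$ with constants $u_j^-\ge0$ and $\beta_j\in[0,l_j]$. Assumption 1 says that $\mathbb EY_j\le0$, and the claim follows. □

We call $(X,Z)$ an *admissible pair* if $X$ has marginals $\boldsymbol\rho$ and $|Z|\le k$ always. For such a pair, (4) also bounds $f(\boldsymbol Q)$.

### 3.2. The Conservative Approximation

Let $u_j^-=(D_j-l_j-Q_j)_+$ and $u_j^+=(D_j-Q_j)_+$. The conservative approximation of [18, Section 5.3] replaces the worst-case overage cost in (1) by the value of the linear program

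$$\max\ \sum_iS_i\Big[(Q_i-D_i)x_i+l_iy_{ii}-\sum_j\alpha_{ji}\big(u_j^-y_{ji}+u_j^+(x_i-y_{ji})\big)\Big].\tag{5}$$

Its constraints are $\boldsymbol x,\boldsymbol z\in[0,1]^n$, $\sum_jz_j\le k$ and $0\le y_{ji}\le\min\{x_i,z_j\}$. Let $v^{CA}$ be the resulting optimal profit.

**Theorem 1.** *Under Assumption 1,*

$$v^0\le v^{CA}\le v^0+\sum_{j,i}w_{ji}(\rho_i-\rho_j)_+ .$$

*In particular, if the critical ratios are equal, then $v^{CA}=v^0$, the order $\boldsymbol Q^0$ is optimal for the approximation, and $v^*-v^{CA}=V$.*

*Proof.* See Appendix A.1. □

The reason is that (5) enforces the budget only on average. It allows all the products in $T$ to fall together, which leaves none of them to supply substitute demand.

### 3.3. Cut Bounds on the Value of Substitution

For $R\subseteq[n]$, define

$$\operatorname{cut}(R)=\sum_{j\in T\setminus R}\ \sum_{i\in R}w_{ji},\qquad\mathcal R=\{R\subseteq[n]:|R\cap T|\le k\}.$$

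The *balanced cut value* of the instance is

$$\Phi=\min\{\mathbb E\operatorname{cut}(R):\ R\text{ is a random member of }\mathcal R\text{ with marginals }\boldsymbol\rho\}.\tag{6}$$

This program is feasible because $\rho(T)\le k$. Among the arcs with tail in $T$, let $\Delta$ be the largest total weight that enters one product or that leaves one product. Put

$$\tau=\frac{L_m-\Lambda}{L_m+5\Delta},$$

with $\tau=0$ if $L_m=0$.

**Theorem 2.** *Under Assumption 1,*

$$\tau(\Phi-2r\Delta)\le V\le\Phi+r\Lambda.$$

*The lower bound holds without Assumption 1.*

The upper bound follows from Lemma 1. For the lower bound, we show that (6) has dual prices of size $O(\Delta)$ and then turn these prices into an order. Define

$$h(\boldsymbol\pi)=\min_{R\in\mathcal R}\Big\{\operatorname{cut}(R)+\sum_i\pi_i(\rho_i-\mathbb 1_{i\in R})\Big\},$$

$$\mathcal P=\{\boldsymbol\pi:\ -\Delta\le\pi_i\le3\Delta\text{ for }i\in T,\quad 0\le\pi_i\le\Delta\text{ for }i\notin T\}.$$

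**Lemma 2.** $\max_{\boldsymbol\pi\in\mathcal P}h(\boldsymbol\pi)=\Phi$.

**Lemma 3.** *For $\boldsymbol\pi\in\mathcal P$, let $\boldsymbol Q(\boldsymbol\pi)$ be the order given by*

$$q_i=\Lambda+\tau(2\Delta+\pi_i)\quad(i\in T),\qquad q_i=L_i+\tau\pi_i\quad(i\notin T).$$

*Then $f(\boldsymbol Q(\boldsymbol\pi))\ge v^0+\tau(h(\boldsymbol\pi)-2r\Delta)$.*

*Proof of Lemmas 2 and 3 and Theorem 2.* See Appendix A.2. □

**Remark 1.**

(i) If $r=0$, the bounds read $\tau\Phi\le V\le\Phi$. They agree within a constant factor whenever the gap $L_m-L_{m+1}$ is comparable to $L_m+\Delta$.

(ii) Suppose Assumption 1 holds, $r=0$, $L_m>L_{m+1}$, and all critical ratios equal some $\rho<1$. Then the conservative approximation is exact if and only if $\Phi=0$. With equal marginals, each arc is cut in either direction with the same probability. So the approximation is never exact if the positive-weight arcs with tail in $T$ connect $T$, directions being ignored.

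(iii) In $\boldsymbol Q(\boldsymbol\pi)$, the products in $T$ stay below nominal demand and supply substitute customers. The other products are stocked at or above nominal demand to receive them. The prices keep the adversary from concentrating on a poorly connected part of the assortment.

## 4. Three Special Cases

In this section, we sharpen or complement Theorem 2 in three settings.

### 4.1. Special Case I: Homogeneous Products

**Assumption 2.** *All products have the same critical ratio $\rho$ and the same risk $L>0$. For some $\gamma\le1$, the total weight leaving each product and the total weight entering each product are both at most $\gamma L$.*

For identical products, the last condition says that the rows and columns of $\boldsymbol\alpha$ sum to at most $\gamma$. Assumption 2 implies Assumption 1.

**Theorem 3.** *Suppose Assumption 2 holds, and let $V(k)$ be the value of substitution at budget $k$.*

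*(i) If $k\le\rho n/(1+\gamma)$, then $V(k)=0$.*

*(ii) If $k+1\le\rho n$, then $V(k)\le V(k+1)$. If $\rho n\le k<n$, then $V(k)\ge V(k+1)$.*

*(iii) If $k=\rho n$, then*

$$\frac{\Phi}{1+5\gamma}\le V(k)\le\Phi .$$

*If moreover $\rho=1/2$, then $\Phi$ is half the minimum bisection width of the undirected graph with edge weights $w_{ij}+w_{ji}$.*

*Proof.* See Appendix A.3. □

Thus substitution is worthless on every network when the budget is small. By Theorem 1, part (i) is also a new exactness condition for the conservative approximation.

The threshold in (i) cannot be raised. On the complete network with weights $\gamma L/(n-1)$, $\gamma>0$ and $k=1$, the order $q_i=\gamma L/(1+\gamma)$ leaves no overage. It beats $v^0=B+(\rho n-1)_+L$ whenever $1>\rho n/(1+\gamma)$.

### 4.2. Special Case II: Weak Substitution

We now allow arbitrary risks, critical ratios and budgets, and we drop Assumption 1. Call an admissible pair *tight* if $\mathbb E\,L(X\setminus Z)=v^0-B$. These pairs are the optimal adversaries of the model without substitution.

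**Theorem 4.** *Let $V_\varepsilon$ be the value of substitution when the rates are $\varepsilon\boldsymbol\alpha$. Then*

$$\lim_{\varepsilon\downarrow0}\frac{V_\varepsilon}{\varepsilon}=\min_{(X,Z)\text{ tight}}\ \mathbb E\sum_{j\notin Z}\sum_{i\in X}S_i\alpha_{ji}\Big(l_j-\frac{\Lambda}{S_j}\Big)_+ .$$

*Proof.* See Appendix A.4. □

The marginal value of substitution is therefore exactly a minimum expected cut. The arcs leaving $j$ are weighted by the amount by which $\boldsymbol Q^0$ understocks $j$.

### 4.3. Special Case III: Large Budgets

Suppose $k\ge\sum_i\rho_i$, so that $v^0=B$. The adversary can spend its spare budget on the products that feed $X$. Define

$$\Psi=\min_{(X,Z)\text{ admissible}}\mathbb E\Big[L(X\setminus Z)+\sum_{j\notin Z}\sum_{i\in X}w_{ji}\Big].$$

**Theorem 5.** *Suppose Assumption 1 holds, $k\ge\sum_i\rho_i$, and for some $\gamma\ge0$ we have $\sum_j\alpha_{ji}l_j\le\gamma l_i$ for all $i$. Then*

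$$\frac{\Psi}{2+\gamma}\le V\le\Psi .$$

*Proof.* See Appendix A.5. □

No condition on the spread of the risks is needed here. For $\gamma=1$, the last hypothesis extends the inequalities $l_i\ge\alpha_{ji}l_j$ of [18, Assumption 2] to $n$ products.

## 5. Solution Approaches

In this section, we ask how much of $V$ a tractable method can certify. Throughout, all critical ratios equal $\rho$ and $r=0$, so that $k=\rho m$.

### 5.1. Affine Decision Rules

A standard approach [2, 3] replaces each $O_i$ by a function $o_i$ that is affine in the indicator vector of $Z$ and satisfies $o_i(Z)\ge O_i(Z)$ whenever $|Z|\le k$. Let $v^{AFF}$ be the best worst-case profit obtainable over all orders and all such functions.

**Proposition 1.** *Suppose Assumption 1 holds, all critical ratios are equal, and $r=0$. Suppose also that each set $N_i=\{j\in T:j=i\text{ or }\alpha_{ji}>0\}$ has at most $\min\{k,m-k\}$ elements. Then $v^{AFF}=v^0$.*

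*Proof.* The order $\boldsymbol Q^0$ with $o_i(Z)=q_i^0\mathbb 1_{i\in Z}$ attains $v^0$.

For the converse, fix an order and a product $i$. With probability $\rho$, let $Z$ consist of $N_i$ and a uniformly random $(k-|N_i|)$-subset of $T\setminus N_i$. Otherwise let $Z$ be a uniformly random $k$-subset of $T\setminus N_i$. This scenario has marginal vector $\rho\mathbb 1_T$.

For $Z\subseteq T$, the cost $O_i(Z)$ depends only on $Z\cap N_i$. So the value of $o_i$ at the point $\rho\mathbb 1_T$ is at least $\rho O_i(T)+(1-\rho)O_i(\emptyset)$. This point does not depend on $i$ and lies in the convex hull of the scenarios. Hence the certified profit is at most $\rho\Pi(\boldsymbol Q,T)+(1-\rho)\Pi(\boldsymbol Q,\emptyset)$, which is at most $v^0$ by (7) in Appendix A.1. □

### 5.2. A Tree-based Approximation

We use the following theorem of Räcke [13]; see also [1] and [17, Section 15.3]. Let $c(R)$ be the cut function of an undirected graph on $[n]$ with nonnegative rational weights. In polynomial time one can find weighted trees on $[n]$ with cut functions $c_s$, convex weights $\theta_s$, and a number $1\le C_n=O(\log n)$, such that for all $R$,

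$$c(R)\le c_s(R)\ \text{ for every }s,\qquad\sum_s\theta_sc_s(R)\le C_n\,c(R).$$

Consider the arcs with tail in $T$. Let $c(R)$ be half the weight of those with exactly one end in $R$. Let $g_i$ be half their weight entering $i$ minus half their weight leaving $i$. The algorithm is as follows.

**Step 1:** Compute Räcke's trees for $c$.

**Step 2:** For each tree $s$, find a maximizer $\boldsymbol\pi^s\in\mathcal P$ of
$$h_s(\boldsymbol\pi)=\min_{R\in\mathcal R}\Big\{c_s(R)+\sum_i(\pi_i-g_i)(\rho-\mathbb 1_{i\in R})\Big\}.$$

**Step 3:** Put $\bar{\boldsymbol\pi}=\boldsymbol g+C_n^{-1}\sum_s\theta_s(\boldsymbol\pi^s-\boldsymbol g)$. Return the order $\boldsymbol Q(\bar{\boldsymbol\pi})$ and the number $\beta=\tau C_n^{-1}\sum_s\theta_sh_s(\boldsymbol\pi^s)$.

**Theorem 6.** *Suppose the data are rational, Assumption 1 holds, all critical ratios are equal, and $r=0$. Then the algorithm runs in polynomial time, and*

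$$f(\boldsymbol Q(\bar{\boldsymbol\pi}))\ge v^0+\beta,\qquad\beta\ge\tau V/C_n.$$

*Under Assumption 2 with $k=\rho n$, it follows that $\beta\ge V/(6C_n)$.*

*Proof.* See Appendix A.6. □

**Remark 2.** A better guarantee would carry over to minimum bisection. Take a weighted graph of even order with bisection width $b$ and largest weighted degree $\delta$. Let $\boldsymbol\alpha$ be its adjacency matrix divided by $\delta$, and set $S_i=l_i=D_i=1$, $P_i=1/2$ and $k=n/2$. Theorem 3 gives $b/(6\delta)\le V\le b/\delta$.

Approximating $b$ within any constant factor is hard under the Small-Set Expansion Hypothesis [14, Corollary 3.6]. A recent preprint [5, Corollary 2], building on [12], shows that it is NP-hard. The same statements then hold for $V$, even with identical products.

## 6. Illustrative Examples

In this section, we evaluate the bounds on simple networks with $\gamma>0$. Table 1 takes homogeneous products with $L=1$, $\rho=1/2$ and $k=n/2$. In every row, $\Phi/(1+5\gamma)\le V\le\Phi$, and the conservative approximation certifies none of $V$.

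**Table 1:** Balanced cut values of five networks

| Network | Weight of each arc | $\Phi$ |
|---|---|---|
| Two disjoint complete halves | $\gamma/(n/2-1)$ | $0$ |
| Line | $\gamma/2$ | $\gamma/2$ |
| Square grid with even side | $\gamma/4$ | $\gamma\sqrt n/4$ |
| $d$-regular graph with conductance $\eta$ | $\gamma/d$ | at least $\gamma\eta n/2$ |
| Complete graph | $\gamma/(n-1)$ | $\gamma n^2/(4n-4)$ |

All five networks have total weight $(1-o(1))\gamma n$, yet their values range from zero to order $n$. This dependence on global structure comes from the uncertainty set. Suppose instead that each demand falls independently with probability $\rho$. Without substitution, the best expected profit is $B$. With substitution, the order $q_i=\gamma L/(1+\gamma)$ earns

$$B+\frac{\rho(1-\rho)}{1+\gamma}\sum_{j,i}w_{ji}$$

in expectation, a gain of order $n$ in every row. A budgeted model can thus give almost no credit for substitution that runs along a single attribute, such as size.

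The error of the conservative approximation can also be much larger than the gaps of at most 1.38% in [18, Table 1], which uses $k\in\{5,10\}$. Take ten identical products with parameters close to those of that study: $\rho=0.7$, $l_i=0.4D_i$ and $\alpha_{ji}=0.8/9$. Set $k=\rho n=7$. Then $v^{CA}=B=10.5L$. The order $q_i=4L/19$ leaves no overage in any scenario and earns $B+28L/19$. The relative gap therefore exceeds 12%.

## 7. Conclusion

This paper relates the value of substitution in R-MNMS to balanced cuts of the substitution network. The relation is exact to first order in the rates. It holds within a constant factor for homogeneous products at $k=\rho n$, and for large budgets under the hypotheses of Theorem 5. Under Assumption 1 and equal critical ratios, the existing conservative approximation certifies none of this value.

Two questions remain. We do not have a constant-factor formula when $k<\sum_i\rho_i$ and the risks $L_m$ and $L_{m+1}$ are close. We also do not know the best constant in Theorem 3(iii).

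## Appendix A. Proofs

### A.1 Proof of Theorem 1

*Lower bound.* The substitution terms in (5) are nonpositive. Since $\boldsymbol Q^0\le\boldsymbol D$ and $x_i\ge y_{ii}$, the objective of (5) at $\boldsymbol Q^0$ is at most $\sum_iq_i^0y_{ii}\le\Lambda k$. Hence

$$v^{CA}\ge B+\sum_i\rho_iq_i^0-\Lambda k=v^0.$$

*Upper bound.* Fix an order $\boldsymbol Q$. For any random set $Z$ with $\mathbb E|Z|\le k$, put

$$x_i=\mathbb P(O_i(Z)>0),\qquad z_j=\mathbb P(j\in Z),\qquad y_{ji}=\mathbb P(O_i(Z)>0,\ j\in Z).$$

This point is feasible in (5) and has value $\mathbb E\sum_iO_i(Z)$. So the approximate profit of $\boldsymbol Q$ is at most $\mathbb E\,\Pi(\boldsymbol Q,Z)$.

Let $z^*_i=\rho_i$ for $i\in T$, let $z^*_{m+1}=r$ if $m<n$, and let $z_i^*=0$ otherwise. Then $\boldsymbol z^*\le\boldsymbol\rho$ and $\sum_iz_i^*\le k$. For $\xi$ uniform on $[0,1]$, take $X=\{i:\xi<\rho_i\}$ and $Z=\{i:\xi<z_i^*\}$. By (3), $\mathbb E\,L(X\setminus Z)=v^0-B$.

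Moreover, $\mathbb E[Y_j\mathbb 1_{j\notin Z}]=\phi_j(z_j^*)$, where

$$\phi_j(t)=\sum_iS_i\alpha_{ji}(\rho_i-t)_+-S_j(\rho_j-t),\qquad0\le t\le\rho_j .$$

The function $\phi_j$ is convex, and $\phi_j(0)\le0\le\phi_j(\rho_j)$ by Assumption 1. Therefore $(\phi_j(z_j^*))_+\le\phi_j(\rho_j)$, and Lemma 1 gives

$$\mathbb E\,\Pi(\boldsymbol Q,Z)\le v^0+\sum_{j,i}w_{ji}(\rho_i-\rho_j)_+ .\tag{7}$$

This completes the proof. □

### A.2 Proof of Lemmas 2 and 3 and Theorem 2

*Proof of Lemma 2.* Taking expectations over an optimal solution of (6) shows that $h\le\Phi$.

For the converse, let $R$ be any random member of $\mathcal R$, with marginals $\boldsymbol p$. We repair first its marginals and then its size. Adding or deleting one product changes the cut by at most $\Delta$, and deleting a product outside $T$ does not increase it.

*Step 1.* If $p_i<\rho_i$, add $i$ on an event of probability $\rho_i-p_i$ on which $i\notin R$. If $p_i>\rho_i$, delete $i$ on an event of probability $p_i-\rho_i$ on which $i\in R$. The resulting set $R'$ has marginals $\boldsymbol\rho$, and

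$$\mathbb E\operatorname{cut}(R')\le\mathbb E\operatorname{cut}(R)+\Delta\sum_{i\in T}|\rho_i-p_i|+\Delta\sum_{i\notin T}(\rho_i-p_i)_+ .$$

Its expected excess $e(R'):=\mathbb E(|R'\cap T|-k)_+$ is at most $\sum_{i\in T}(\rho_i-p_i)_+$.

*Step 2.* We claim that $\Phi\le\mathbb E\operatorname{cut}(R')+2\Delta\,e(R')$. Among all distributions with marginals $\boldsymbol\rho$ that minimize the right-hand side, choose one with the smallest $e$. It suffices to show that $e=0$.

Suppose $e>0$. Some outcome $R_1$ has more than $k$ elements in $T$. Since $\rho(T)\le k$, some outcome $R_2$ has fewer than $k$. Choose $i\in(R_1\setminus R_2)\cap T$. Move a small mass $\epsilon$ from $R_1$ to $R_1\setminus\{i\}$, and the same mass from $R_2$ to $R_2\cup\{i\}$. The marginals are unchanged, $e$ falls by $\epsilon$, and the expected cut rises by at most $2\Delta\epsilon$. This contradicts the choice of the distribution.

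Combining the two steps gives

$$\Phi\le\mathbb E\operatorname{cut}(R)+\max_{\boldsymbol\pi\in\mathcal P}\sum_i\pi_i(\rho_i-p_i).$$

Minimize over the distribution of $R$. The minimax theorem then yields $\Phi\le\max_{\mathcal P}h$. □

*Proof of Lemma 3.* All $q_i$ are nonnegative, so the order is feasible. For $j\in T$,

$$\tau\Delta\le q_j\le\Lambda+5\tau\Delta=(1-\tau)L_m\le(1-\tau)L_j .$$

Fix a scenario $Z$ with $|Z|\le k$. Each $j\in T\setminus Z$ has $u_j(Z)\ge\tau l_j$. Hence

$$S_i\sum_j\alpha_{ji}u_j(Z)\ge\tau\sigma_i,\qquad\text{where }\sigma_i:=\sum_{j\in T\setminus Z}w_{ji}\le\Delta .$$

By (2), there are three cases.

- If $i\in T\setminus Z$, then $O_i(Z)=0$, because $q_i\le L_i$.
- If $i\in T\cap Z$, then $O_i(Z)\le q_i-\tau\sigma_i$, because $q_i\ge\tau\Delta\ge\tau\sigma_i$.
- If $i\notin T$, then $O_i(Z)\le\Lambda\mathbb 1_{i\in Z}+\tau(\pi_i-\sigma_i)_+$, because $L_i\le\Lambda$.

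Let $R=(Z\cap T)\cup\{i\notin T:\pi_i>\sigma_i\}$. Then $R\in\mathcal R$ and $\sigma(R)=\operatorname{cut}(R)$. Summing the three cases gives

$$\sum_iO_i(Z)\le k(\Lambda+2\tau\Delta)+\tau\big(\pi(R)-\operatorname{cut}(R)\big).$$

On the other hand, (3) and $\rho(T)=k-r$ give

$$B+\sum_i\rho_iq_i=v^0+k(\Lambda+2\tau\Delta)-2r\tau\Delta+\tau\sum_i\rho_i\pi_i .$$

Subtracting, we obtain $\Pi(\boldsymbol Q(\boldsymbol\pi),Z)\ge v^0+\tau(h(\boldsymbol\pi)-2r\Delta)$. □

*Proof of Theorem 2.* The lower bound follows from Lemmas 2 and 3.

For the upper bound, let $R$ be optimal in (6), and apply Lemma 1 to the admissible pair $(X,Z)=(R,R\cap T)$. By (3), $\mathbb E\,L(X\setminus Z)=v^0-B+r\Lambda$. For $j\notin T$, we have $\mathbb E[Y_j\mathbb 1_{j\notin Z}]=\mathbb EY_j\le0$. For $j\in T$,

$$l_j\,\mathbb E[Y_j\mathbb 1_{j\notin Z}]=\sum_iw_{ji}\,\mathbb P(j\notin R,\ i\in R).$$

These terms sum to $\Phi$, so $v^*\le v^0+r\Lambda+\Phi$. □

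### A.3 Proof of Theorem 3

By (3), $v^0=\sum_iP_iD_i-L\min\{k,\rho n\}$. Put $a_{ji}=w_{ji}/L=S_i\alpha_{ji}/S_j$. The rows and columns of this matrix sum to at most $\gamma$.

(i) Fix an order. Put $y_j=S_j(D_j-Q_j)$ and $F=\{j:y_j>0\}$. By Brouwer's theorem, there is $\boldsymbol x\in[0,\rho]^n$ with

$$x_j=\rho\quad(j\notin F),\qquad x_j=\rho-\sum_ia_{ji}x_i\quad(j\in F).$$

Every $j$ satisfies $x_j+\sum_ia_{ji}x_i\ge\rho$. Summing over $j$ gives $(1+\gamma)\sum_ix_i\ge\rho n$, so $\sum_ix_i\ge k$. Hence there are random sets $Z\subseteq X$ such that $|Z|=k$ and $X$ has marginals $\boldsymbol x$.

Since $S_ju_j(Z)\le(y_j)_+$, we have

$$O_i(Z)\ge\mathbb 1_{i\in X}\Big(L\mathbb 1_{i\in Z}-y_i-\sum_{j\in F}a_{ji}y_j\Big).$$

Also $\sum_iP_iQ_i=\sum_iP_iD_i-\rho\sum_iy_i$. Therefore

$$\mathbb E\,\Pi(\boldsymbol Q,Z)\le\sum_iP_iD_i-kL+\sum_{j\in F}y_j\Big(x_j+\sum_ia_{ji}x_i-\rho\Big)=v^0 .$$

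(ii) Suppose that adding $j$ to a scenario lowers $u_j$ by $\beta\in[0,l_j]$. Then $(Q_j-d_j)_+$ rises by $l_j-\beta$, so $O_j$ rises by at most $S_j(l_j-\beta)$. The other overage costs rise by at most $\beta\sum_iS_i\alpha_{ji}\le S_j\beta$ in total.

Hence one more unit of budget lowers $v^*$ by at most $L$, and it never raises $v^*$. It lowers $v^0$ by exactly $L$ if $k+1\le\rho n$, and leaves $v^0$ unchanged if $k\ge\rho n$.

(iii) Here $T=[n]$, $r=\Lambda=0$ and $\Delta\le\gamma L$. So $\tau\ge1/(1+5\gamma)$, and Theorem 2 gives the bounds.

A feasible set in (6) has $|R|\le k$ and $\mathbb E|R|=k$, so $|R|=k$ almost surely. Equal marginals give $\mathbb P(j\notin R,\,i\in R)=\mathbb P(j\in R,\,i\notin R)$. Thus $\mathbb E\operatorname{cut}(R)$ is half the expected undirected weight separated by $R$. For $\rho=1/2$, this is at least half the minimum bisection width. A uniformly random side of a minimum bisection attains the bound. □

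### A.4 Proof of Theorem 4

Put $\psi_j=(l_j-\Lambda/S_j)_+$ and

$$W(X,Z)=\sum_{j\notin Z}\sum_{i\in X}S_i\alpha_{ji}\psi_j .$$

Tight pairs exist: take $Z$ with $|Z|\le k$ and the marginals $\boldsymbol z^*$ of Appendix A.1, and enlarge it to $X$. Let $\tilde\Phi$ be the minimum of $\mathbb EW$ over tight pairs.

*Lower bound.* With rates $\varepsilon\boldsymbol\alpha$, formula (2) becomes

$$\Pi(\boldsymbol Q,Z)-B=\min_{X\subseteq[n]}\Big\{\sum_iq_i(\rho_i-\mathbb 1_{i\in X})+L(X\setminus Z)+\varepsilon\sum_{i\in X}\sum_jS_i\alpha_{ji}u_j(Z)\Big\}.\tag{8}$$

Let $H(X,Z)$ be the expression in braces for $\varepsilon=0$ and $\boldsymbol q=\boldsymbol q^0$. Its minimum over all $X$ and all $|Z|\le k$ is $v^0-B$. Let $\mathcal A$ be the set of minimizing pairs.

Every admissible pair has $\mathbb EH=\mathbb E\,L(X\setminus Z)$, so it is tight exactly when it is supported on $\mathcal A$. By linear programming duality, there is $\boldsymbol\pi\in\mathbb R^n$ with

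$$W(X,Z)+\sum_i\pi_i(\rho_i-\mathbb 1_{i\in X})\ge\tilde\Phi\qquad\text{for all }(X,Z)\in\mathcal A.$$

Take $\boldsymbol q=\boldsymbol q^0+\varepsilon\boldsymbol\pi$. Then $u_j(Z)=\psi_j\mathbb 1_{j\notin Z}+O(\varepsilon)$. On $\mathcal A$, the expression in (8) is at least $v^0-B+\varepsilon\tilde\Phi-O(\varepsilon^2)$. Off $\mathcal A$, it exceeds $v^0-B$ by a positive constant minus $O(\varepsilon)$.

Finally, raise any negative $q_i$ to zero, which makes the order feasible. This creates no overage at $i$ and changes the other substitute demands by $O(\varepsilon^2)$. Hence $V_\varepsilon\ge\varepsilon\tilde\Phi-O(\varepsilon^2)$.

*Upper bound.* By [18, Proposition 2], there are optimal orders with $Q_i^\varepsilon\le D_i+\varepsilon\sum_j\alpha_{ji}D_j$. Along any sequence $\varepsilon\downarrow0$, pass to a subsequence on which they converge to some $\bar{\boldsymbol Q}\le\boldsymbol D$. By continuity, $\bar{\boldsymbol Q}$ is optimal without substitution.

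We claim that $\bar q_j\ge\min\{L_j,\Lambda\}$ for all $j$. First, $\bar{\boldsymbol q}\ge\boldsymbol0$, since raising a negative entry strictly increases the profit. Let $\lambda$ be the $k$th largest entry of $\bar{\boldsymbol q}$. The worst-case overage cost is the sum of the $k$ largest entries, which equals $k\lambda+\sum_i(\bar q_i-\lambda)_+$. Thus

$$v^0-B\le\sum_i\rho_i\min\{\bar q_i,\lambda\}-k\lambda\le\sum_i\rho_i\min\{L_i,\lambda\}-k\lambda .$$

As a function of $\lambda$, the last expression increases strictly on $[0,\Lambda]$, equals $v^0-B$ at $\Lambda$, and is nonincreasing afterwards. So $\lambda\ge\Lambda$ and both inequalities are equalities. Since every $\rho_i$ is positive, the claim follows.

Along the subsequence, we therefore have $u_j(Z)\le\psi_j\mathbb 1_{j\notin Z}+o(1)$. Apply (4) to a tight pair attaining $\tilde\Phi$, and use $Y_j\le\varepsilon\sum_{i\in X}S_i\alpha_{ji}$. This gives $V_\varepsilon\le\varepsilon(\tilde\Phi+o(1))$. □

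### A.5 Proof of Theorem 5

The upper bound follows from Lemma 1, because $v^0=B$ and

$$l_j\big(\mathbb E[Y_j\mathbb 1_{j\notin Z}]\big)_+\le\sum_iw_{ji}\,\mathbb P(j\notin Z,\ i\in X).$$

For the lower bound, put $e_i(Z)=L_i\mathbb 1_{i\notin Z}+\sum_{j\notin Z}w_{ji}$. This number lies in $[0,(1+\gamma)L_i]$. Dualizing the marginal constraints in the definition of $\Psi$ and minimizing over $X$ gives

$$\Psi=\max_{\boldsymbol\pi\in\mathbb R^n}\ \min_{|Z|\le k}\ \sum_i\big[\rho_i\pi_i-(\pi_i-e_i(Z))_+\big].$$

The $i$th summand is nondecreasing in $\pi_i$ below $e_i(Z)$ and nonincreasing above it. So some maximizer satisfies $0\le\pi_i\le(1+\gamma)L_i$ for all $i$.

Let $t=1/(2+\gamma)$ and order $\boldsymbol q=t\boldsymbol\pi$. For $j\notin Z$,

$$u_j(Z)\ge l_j-t(1+\gamma)l_j=tl_j .$$

By (2), $O_i(Z)\le t(\pi_i-e_i(Z))_+$. Therefore $f(\boldsymbol Q)\ge B+t\Psi$. □

### A.6 Proof of Theorem 6

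*Running time.* For a given $\boldsymbol\pi$, a dynamic program on the tree evaluates $h_s(\boldsymbol\pi)$ and finds a minimizing set. For each subtree, its state records whether the root is in $R$ and how many elements of $R\cap T$ the subtree contains. This is a polynomial-time separation oracle for the linear program in Step 2, so the ellipsoid method applies [8].

*Guarantee.* For each arc from $j$ to $i$,

$$\mathbb 1_{j\notin R}\mathbb 1_{i\in R}=\tfrac12\big(|\mathbb 1_{i\in R}-\mathbb 1_{j\in R}|+\mathbb 1_{i\in R}-\mathbb 1_{j\in R}\big).$$

Hence $\operatorname{cut}(R)=c(R)+g(R)$. Since $\sum_ig_i=0$ and the critical ratios are equal,

$$h(\boldsymbol\pi)=\min_{R\in\mathcal R}\Big\{c(R)+\sum_i(\pi_i-g_i)(\rho-\mathbb 1_{i\in R})\Big\}.$$

From $c_s\ge c$ and Lemma 2, we get $h_s(\boldsymbol\pi^s)\ge\Phi$ for every $s$.

We have $|g_i|\le\Delta/2$ for all $i$ and $g_i\ge0$ for $i\notin T$, so $\boldsymbol g\in\mathcal P$. By convexity, $\bar{\boldsymbol\pi}\in\mathcal P$. From $c\ge C_n^{-1}\sum_s\theta_sc_s$, we get

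$$h(\bar{\boldsymbol\pi})\ge C_n^{-1}\sum_s\theta_sh_s(\boldsymbol\pi^s)\ge\Phi/C_n .$$

Lemma 3 with $r=0$ gives $f(\boldsymbol Q(\bar{\boldsymbol\pi}))\ge v^0+\beta$. Theorem 2 gives $\beta\ge\tau\Phi/C_n\ge\tau V/C_n$. Under Assumption 2 with $k=\rho n$, we have $\tau\ge1/(1+5\gamma)\ge1/6$. □
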